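\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\val}{val}

\title{Personalized and Robust Federated Learning at the Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A client in a federated system wants a stationary point of its own smooth non-convex loss. An unknown set of $n$ of the $N$ clients have losses similar to its own, and all the others may be malicious. We determine the sample complexity of this problem up to absolute constants. For smoothness $L$, initial gap $F$ and gradient variance $\sigma^2$, reaching gradient norm $\eps$ takes
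\[
\Theta\Big(\frac{LF}{\eps^2}+\frac{LF\sigma^2}{n\eps^4}+\frac{\sigma^2}{\eps^2}\min\Big\{\log\frac Nn,\frac{LF}{\eps^2}\Big\}\Big)
\]
stochastic gradients per client. The first two terms are needed even when the cluster is known. The result removes the separation and attack terms from the leading order of the rate of Werner, He, Jordan, Jaggi and Karimireddy, and it assumes neither separated clusters nor a bound on the number of attackers. The optimal method takes exponential time. A second method takes linear time per round and has the same leading term.
\end{abstract}

\section{Introduction}
Suppose $N$ clients hold losses $f_1,\dots,f_N$, and client $i$ wants to solve
\[
\min_{x\in\mathbb R^d} f_i(x).
\]
With $T$ stochastic gradients of its own, it can bring $\E\|\nabla f_i\|^2$ down to order $\sigma/\sqrt T$. If it knew a cluster of $n$ clients with similar losses, averaging their gradients would give $\sigma/\sqrt{nT}$. We call this the \emph{oracle rate}. How much of the gain survives when the cluster is unknown and other clients may lie?

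Werner et al.\ \cite[Theorem 3]{werner} give the rate
\begin{equation}\label{eq:old}
\sqrt{\frac{\max(1,A^2)\,\big(\sigma^2/n+\sigma^3/\Delta+\beta\sigma\Delta\big)}{T}}.
\end{equation}
Here $A$ measures heterogeneity inside the cluster, $\Delta$ is the separation between clusters, and $\beta$ is the fraction of malicious clients. They require $\Delta$ to be at least a large multiple of $\sigma N/n$, and $\beta$ to be at most a small multiple of $n/N$. Both extra terms in \eqref{eq:old} decay as slowly as the oracle term. Moreover $\sigma^3/\Delta+\beta\sigma\Delta\ge2\sqrt\beta\,\sigma^2$, so for fixed $\beta>0$ the bound stops improving with $n$, whatever $\Delta$ is.

We show that for $A\le1/2$ the entire cost of unknown clusters and attackers is an additive $\sigma^2\log(N/n)/T$, capped at the error of training alone, and that this cost is unavoidable.

\subsection{Related Work}
\paragraph{Personalization via clustering.}
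Ghosh et al.\ \cite{ghosh} analyze clustering by loss value for strongly convex objectives. Even et al.\ \cite{even} prove lower bounds for collaboration and match them when the distances between clients are known. For non-convex losses, CoBo \cite{cobo} learns pairwise weights under small intra-cluster heterogeneity and a separation condition, and Philippenko et al.\ \cite{philippenko} analyze weights defined through exact gradients. None of these guarantees covers Byzantine clients.

Our starting point is \cite{werner}. \textbf{Shared:} the similarity, variance and smoothness assumptions, and a protocol in which peers evaluate gradients at the target's model. \textbf{Different:} we score clients over the whole run, where they cluster afresh in each round, and our lower bound concerns optimization, where theirs concerns a single clustering step.

\paragraph{Learned weights.}
Checking peers against trusted data is an established idea \cite{zeno,bygars}. MeritFed \cite{meritfed} reaches the oracle rate among arbitrary peers, up to the error of an auxiliary minimization of the target's loss in each round. Its bound does not count the samples that this minimization needs. The closest recent result is by Kiselman and Levy \cite{kiselman}, who learn weights by regret minimization and obtain the oracle rate plus a term of order $N\log T/T$. Their theorem assumes honest peers, bounded gradients, and biases $\nabla f_j-\nabla f_i$ that stay constant during training.

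\paragraph{Robustness.}
For one homogeneous cluster with an honest majority, Karimireddy et al.\ \cite{karimireddy} obtain the rate $\sigma\sqrt{(1/n+\beta)/T}$. Allen-Zhu et al.\ \cite{allenzhu} replace $\beta$ by $\beta^2$, up to logarithms, for bounded noise and Lipschitz Hessians. Neither needs a trusted client. The $\beta^2$ term is necessary for convex excess risk \cite{alistarh}, and Shi et al.\ \cite{shi} give tight bounds for methods built on robust aggregators. Kane et al.\ \cite{kane} show, for online mean estimation with a small corrupted fraction, that persistent identities limit the \emph{total} damage over many rounds. Our results rest on the same phenomenon.

\paragraph{Online learning and lower bounds.}
Our weight updates are the Prod rule \cite{prod} in its sleeping-experts form \cite{freund}. Christiano \cite{christiano} used sleeping experts to give every set of honest users a joint regret guarantee, at a logarithmic cost in the inverse honest fraction. Our audit step adapts that idea to experts that are averaged stochastic gradients. Our lower bound uses the link function and rescaling map of Carmon et al.\ \cite{carmon}, the random masking of Arjevani et al.\ \cite{arjevani}, and a multilevel estimator in the style of Rhee and Glynn \cite{rhee}.

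\subsection{Our Contributions}
\begin{itemize}
\item For $A\le1/2$, we attain the complexity in the abstract with no separation and any number of attackers (Theorem~\ref{thm:main}).
\item We prove a matching lower bound for all $n$, $N$ and $\sigma$ (Theorem~\ref{thm:lower}). Its first two terms are known \cite{carmon,arjevani}. The third is new.
\item For $A\le1/4$, we obtain the oracle leading term with $O(Nd)$ operations per round, again with no separation and any number of attackers (Theorem~\ref{thm:fast}).
\item For arbitrary $A$, with separated clusters and few attackers as in \cite{werner}, we remove $\Delta$ and $\beta$ from the leading term of \eqref{eq:old} (Theorem~\ref{thm:allA}). The lower-order term of this last result is not sharp.
\end{itemize}

\section{Existing Methods and Their Limits}
Table~\ref{tab} collects the rates. In \cite{werner}, $T$ counts rounds that each use a large batch, so reading it as a number of samples favors \eqref{eq:old}.

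\begin{table}[h]
\centering\small
\caption{Bounds on $\E\|\nabla f_i\|^2$ for $L=F=1$ and $A=0$, omitting the noiseless term $1/T$.}\label{tab}
\begin{tabular}{lll}
\toprule
 & Rate & Main restrictions\\
\midrule
\cite{werner} & $\sqrt{(\sigma^2/n+\sigma^3/\Delta+\beta\sigma\Delta)/T}$ & separation, few attackers\\
\cite{karimireddy} & $\sigma\sqrt{(1/n+\beta)/T}$ & one cluster, few attackers\\
\cite{allenzhu} & $\tilde O\big(\sigma\sqrt{(1/n+\beta^2)/T}\big)$ & one cluster, $\beta<1/2$, bounded noise\\
\cite{kiselman} & $\sigma/\sqrt{nT}+O(N\log T/T)$ & no attackers, constant biases, bounded gradients\\
\midrule
Theorem~\ref{thm:fast} & $\sigma/\sqrt{nT}+(\sigma^4\log(N/n))^{1/3}/T^{2/3}$ & none on outsiders\\
Theorem~\ref{thm:main} & $\sigma/\sqrt{nT}+\sigma^2\log(N/n)/T$ & none on outsiders, exponential time\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{A failure mode of per-round clustering.}
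Let $n$ clients report the exact gradient of $x^2/2$, and let the other $\beta N$ report $x+\tau$, where $\tau$ is the radius of the Threshold-Clustering routine of \cite{werner}. Every report is accepted, the routine returns $x+\beta\tau$, and descent stalls at gradient norm $\beta\tau$. The radius cannot go below the noise of one client's batch without discarding honest reports. Yet the same clients err in the same direction in every round. A method that remembers this can make each attacker pay for its influence.

\section{Proposed Method: Committee-Descent (Algorithm~\ref{alg:main})}
Every set of $\lceil n/2\rceil$ clients is a \emph{committee}, and proposes the direction of its averaged gradient. Honest committees propose accurate directions, but there are too many committees for client $i$ to compare with its own data. So each client $j$ audits the committees it belongs to, and may move weight only among them. This produces one recommended direction per client. Client $i$ then has only $N$ recommendations to compare, and the $n$ from its cluster are good on average.

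\paragraph{Notation.}
The target client $i$ is honest and runs the algorithm; any other client may run its own copy. Its cluster $\C\ni i$ is a fixed unknown set of $n$ honest clients. Put
\[
\bar f=\frac1n\sum_{j\in\C}f_j,\qquad \Lambda=\log\frac Nn,\qquad \clip_\tau(z)=z\min\{1,\tau/\|z\|\}.
\]
A set as a subscript denotes an average, as in $g_S=|S|^{-1}\sum_{j\in S}g_j$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants. To \emph{poll} a client is to request the mean of $B$ fresh stochastic gradients, and $\rho^2=\sigma^2/B$. A method has \emph{budget} $T$ if it queries at most $T$ distinct points and requests at most $T$ stochastic gradients from each client, including $i$. Methods may use $n$ and the constants in the assumptions.

\paragraph{Threat model.}
A client outside $\C$ may send any vector. The vector may depend on the losses, the algorithm, and every sample drawn so far by anyone. It cannot depend on samples not yet drawn. Identities are fixed.

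\begin{algorithm}[t]
\caption{Committee-Descent}\label{alg:main}
\textbf{Input} Start $x_0$, rounds $K$, batch size $B$, rates $\eta,\gamma>0$. Set $m=\lceil n/2\rceil$ and $\tau=1/(4\gamma)$.
\begin{algorithmic}[1]
\State Let $W$ be uniform on the $m$-subsets of $[N]$, and let $w$ be uniform on $[N]$.
\For{$t=0,\dots,K-1$}
\State \emph{Propose.} Poll all clients at $x_t$ to get $g_1,\dots,g_N$. Set $u_S=g_S/\|g_S\|$, with $0/0=0$.
\For{$j=1,\dots,N$ in turn}
\State Set $a_j=\sum_{S\ni j}W(S)u_S\big/\sum_{S\ni j}W(S)$. Then poll $j$ again at $x_t$ to get $g_j'$.
\State \emph{Audit.} For each $S\ni j$, multiply $W(S)$ by $1+\gamma\ip{u_S-a_j}{\clip_\tau(g_j')}$.
\EndFor
\State Set $v_t=\sum_jw_ja_j$. Then poll $i$ at $x_t$ to get $h$.
\State \emph{Select.} Multiply each $w_j$ by $1+\gamma\ip{a_j-v_t}{\clip_\tau(h)}$.
\State $x_{t+1}=x_t-\eta\,(v_t+72\gamma h)$.
\EndFor
\State \textbf{Output:} a uniformly random one of $x_0,\dots,x_{K-1}$.
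\end{algorithmic}
\end{algorithm}

\subsection{Analysis of the Audit Procedure}
We use Assumptions 4, 6 and 7 of \cite{werner}, with the initial gap made explicit.
\begin{itemize}
\item \textbf{Assumption 1} (Similarity). For all $x$ and all $j\in\C$, $\|\nabla f_j(x)-\nabla\bar f(x)\|\le A\|\nabla\bar f(x)\|$.
\item \textbf{Assumption 2} (Variance). An honest client $j$ computes each stochastic gradient from a fresh independent sample. At a point $x$, it has mean $\nabla f_j(x)$ and mean squared error at most $\sigma^2$.
\item \textbf{Assumption 3} (Smoothness). For $j\in\C$, $\nabla f_j$ is $L$-Lipschitz. Also $f_i(x_0)-\inf f_i\le F$.
\end{itemize}

\begin{theorem}\label{thm:audit}
Let Assumptions 1--3 hold with $A\le1/2$. Whatever the clients outside $\C$ do, Algorithm~\ref{alg:main} satisfies
\[
\frac1K\sum_t\E\ip{v_t}{\nabla f_i(x_t)}\ge\frac1K\sum_t\E\Big[\tfrac16\|\nabla f_i(x_t)\|-36\gamma\|\nabla f_i(x_t)\|^2\Big]-\rho\sqrt{\frac2n}-12\gamma\rho^2-\frac{3\Lambda}{\gamma K}.
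\]
\end{theorem}
\begin{proof}See \ref{pf:audit}.\end{proof}

The term $\rho\sqrt{2/n}$ is the noise of an honest committee. The honest committees start with total weight at least $e^{-2m\Lambda}$, but each is audited by $m$ clients per round, so the factor $m$ cancels. The negative quadratic term comes from clipping and from the second-order error of the updates. The small local step $72\gamma h$ is there to offset it.

\subsection{Analysis of Committee-Descent}
Define
\[
T^\star(\eps)=\frac{LF}{\eps^2}+\frac{LF\sigma^2}{n\eps^4}+\frac{\sigma^2}{\eps^2}\min\Big\{\Lambda,\frac{LF}{\eps^2}\Big\}.
\]

\begin{theorem}[Main theorem]\label{thm:main}
Let Assumptions 1--3 hold with $A\le1/2$, and let the other $N-n$ clients be arbitrary. For $0<\eps^2\le LF$, two runs of Algorithm~\ref{alg:main} followed by a comparison of their outputs give a point $\hat x$ with $\E\|\nabla f_i(\hat x)\|^2\lesssim\eps^2$, using budget $O(T^\star(\eps))$. Consequently every budget $T\ge1$ allows
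\begin{equation}\label{eq:new}
\E\|\nabla f_i(\hat x)\|^2\lesssim\sqrt{\frac{LF\sigma^2}{nT}}+\frac{LF}{T}+\min\Big\{\frac{\sigma^2\log(N/n)}{T},\sqrt{\frac{LF\sigma^2}{T}}\Big\}.
\end{equation}
\end{theorem}
\begin{proof}See \ref{pf:main}, which specifies the parameters and the comparison.\end{proof}

Once $T\ge n\sigma^2\Lambda^2/(LF)$, the bound \eqref{eq:new} is that of a client who knows its cluster, even if 99\% of the system is malicious. At no budget is it worse, beyond a constant factor, than training alone. The guarantee concerns the returned point. It is comparable to \eqref{eq:old}, which bounds the same quantity at a uniformly random iterate.

\subsubsection{Optimality}
\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $1\le n\le N$ and $0<\eps^2\le cLF$. Suppose a randomized method with budget $T$ achieves $\E\|\nabla f_i(\hat x)\|\le\eps$ on every instance, in every dimension, that satisfies Assumptions 1--3 with $A=0$. Then $T\ge c\,T^\star(\eps)$.
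\end{theorem}
\begin{proof}See \ref{pf:lower}.\end{proof}

The upper bound controls the second moment and the lower bound the first, so $T^\star$ is the complexity under either criterion. There is no conflict with the $\sigma^4/\Delta^2$ lower bound of \cite[Theorem 2]{werner}, in which each client is observed only once.

\subsection{Reducing Computation with One Weight per Client}
Algorithm~\ref{alg:main} stores $\binom Nm$ weights and audits clients one after another. Algorithm~\ref{alg:fast} stores $N$ weights, polls the peers once per round in parallel, and needs $O(Nd)$ operations per round to combine their replies.

\begin{algorithm}[t]
\caption{Weighted-Clipping}\label{alg:fast}
\textbf{Input} Start $x_0$, rounds $K$, batch size $B$, radius $\tau$. Set $\gamma=1/(48\tau^2)$, and let $w$ be uniform on $[N]$.
\begin{algorithmic}[1]
\For{$t=0,\dots,K-1$}
\State Poll $i$ three times at $x_t$. Let $c$ be either member of the closest pair of replies.
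\State Poll all clients at $x_t$ to get $g_j$. Set $z_j=\clip_\tau(g_j-c)$ and $\bar z=\sum_jw_jz_j$.
\State Poll $i$ at $x_t$ to get $h$. Set $y=\clip_\tau(h-c)$.
\State Multiply each $w_j$ by $1+\gamma\ip{z_j-\bar z}{y-\bar z}$.
\State $x_{t+1}=x_t-(c+\bar z)/L$.
\EndFor
\State \textbf{Output:} a uniformly random one of $x_0,\dots,x_{K-1}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:fast}
Let Assumptions 1--3 hold with $A\le1/4$, and let the other $N-n$ clients be arbitrary. For every budget $T\ge1$, Algorithm~\ref{alg:fast} can be tuned so that its output satisfies
\[
\E\|\nabla f_i(\hat x)\|^2\lesssim\sqrt{\frac{LF\sigma^2}{nT}}+\frac{LF}{T}+\Big(\frac{LF\sigma^4\log(N/n)}{T^2}\Big)^{1/3}.
\]
\end{theorem}
\begin{proof}See \ref{pf:fast}.\end{proof}

\subsection{Arbitrary Heterogeneity inside the Cluster}
For large $A$, the gradients of $f_i$ and $\bar f$ can point in opposite directions, and client $i$ can no longer judge a direction by itself. For this case we restore Assumption 5 of \cite{werner}, with no lower bound on $\Delta/\sigma$.
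\begin{itemize}
\item \textbf{Assumption 4} (Separation). There are $\Delta>0$ and $D\ge0$ such that, for all $x$ and all honest $j\notin\C$,
$\|\nabla f_i(x)-\nabla f_j(x)\|^2\ge\Delta^2-D^2\|\nabla f_i(x)\|^2$.
\end{itemize}

\begin{theorem}\label{thm:allA}
Let Assumptions 1--4 hold with any $A\ge0$, and let $\bar f(x_0)-\inf\bar f\le\bar F$. Suppose at most $b$ clients are malicious, where $(1+A)b\le n/8$. For every $T\ge1$ there is a method with budget $T$ such that
\[
\E\|\nabla f_i(\hat x)\|^2\lesssim(1+A)^2\sqrt{\frac{L\bar F\sigma^2}{nT}}+\frac\Gamma T,
\]
where $\Gamma$ depends on $N,A,D,\Delta,L,\bar F,\sigma$ but not on $T$.
\end{theorem}
\begin{proof}See \ref{pf:allA}.\end{proof}

Up to a constant, the condition on $b$ is implied by the one used in the proof of \eqref{eq:old}, where $b$ is a small multiple of $n/\max(1,A^4)$. That proof also absorbs a term $A^2\bar F$ into its constant, which accounts for the different power of $A$. Our $\Gamma$ can be exponential in $N$, so this theorem is an improvement for large $T$ only.

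\section{Conclusion}
For a moderately heterogeneous cluster, not knowing one's collaborators costs an additive $\sigma^2\log(N/n)/\eps^2$ samples per client, capped at the cost of training alone. This is optimal, and it holds however the other clients behave. We do not know whether a polynomial-time method attains $T^\star$ in every regime, or what the sharp lower-order term is when $A>1/2$. Our results are theoretical, and we have not tested the algorithms empirically.

\appendix
\section{Proofs}
\subsection{Proof of Theorem~\ref{thm:audit}}\label{pf:audit}
\paragraph{Notation.}
Within round $t$, write $\mu_j=\nabla f_j(x_t)$, $\mu=\mu_i$ and $\bar\mu=\mu_\C$. We drop the round index inside $\sum_t$. The iterates of our algorithms have finite second moments, by induction on $t$. Three facts are used throughout.
\begin{itemize}
\item Assumption 1 and $\sum_{j\in\C}(\mu_j-\bar\mu)=0$ give $(1-A)\|\bar\mu\|\le\|\mu_j\|\le(1+A)\|\bar\mu\|$ for $j\in\C$, and
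\begin{equation}\label{eq:sim}
\frac1n\sum_{j\in\C}\|\mu_j\|^2\le(1+A^2)\|\bar\mu\|^2,\qquad \frac1n\sum_{j\in\C}\|\mu_j-\mu\|^2\le2A^2\|\bar\mu\|^2.
\end{equation}
\item Clipping is $1$-Lipschitz, and
\begin{equation}\label{eq:clip}
\|z-\clip_\tau(z)\|=(\|z\|-\tau)_+\le\|z\|^2/(4\tau).
\end{equation}
\item Let $\pi^0$ be uniform on a finite set $\Omega$, let $\pi$ be a positive probability vector on $\Omega$, and let $\emptyset\ne\Omega'\subseteq\Omega$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\frac1{|\Omega'|}\sum_{k\in\Omega'}\log\frac{\pi_k}{\pi^0_k}\le\log\frac{|\Omega|}{|\Omega'|}.
\end{equation}
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:audit}]
The vectors $u_S,a_j,v$ have norm at most $1$, so every multiplier lies in $[1/2,3/2]$. Also $\sum_{S\ni j}W(S)(u_S-a_j)=0$ and $\sum_jw_j(a_j-v)=0$. Hence $W$ and $w$ remain positive probability vectors, whatever is reported.

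\emph{The audit.} The weight of a committee $S\subseteq\C$ changes only at the audits of its own members. These members are honest, and $u_S-a_j$ is fixed before $g'_j$ is drawn. Lemma~\ref{lem:bet} below therefore gives
\[
\frac1{\gamma m}\E\log\frac{W^{\rm end}(S)}{W^0(S)}\ge\sum_t\E\Big[\ip{u_S}{\mu_S}-\frac1m\sum_{j\in S}\big(\ip{a_j}{\mu_j}+6\gamma(\rho^2+\|\mu_j\|^2)\big)\Big].
\]
Since $\ip{u_S}{\mu_S}=\|g_S\|-\ip{u_S}{g_S-\mu_S}$,
\begin{equation}\label{eq:proposal}
\E[\ip{u_S}{\mu_S}\mid x_t]\ge\|\mu_S\|-\rho/\sqrt{|S|}.
\end{equation}
Now average over the $m$-subsets $S$ of $\C$. The operator $\frac1m\sum_{j\in S}$ averages to $\frac1n\sum_{j\in\C}$, and $\|\mu_S\|$ averages to at least $\|\bar\mu\|$. By \eqref{eq:jensen}, the logarithm averages to at most
\[
\log\frac{\binom Nm}{\binom nm}=\sum_{l=0}^{m-1}\log\Big(1+\frac{N-n}{n-l}\Big)\le m\log\Big(1+\frac{2(N-n)}n\Big)\le2m\Lambda.
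\]
For $A\le1/2$, \eqref{eq:sim} gives $\frac1n\sum_{j\in\C}\|\mu_j\|^2\le5\|\mu\|^2$. Therefore
\begin{equation}\label{eq:layer1}
\sum_t\E\,\frac1n\sum_{j\in\C}\ip{a_j}{\mu_j}\ge\sum_t\E\big[\|\bar\mu\|-30\gamma\|\mu\|^2\big]-K\Big(\frac\rho{\sqrt m}+6\gamma\rho^2\Big)-\frac{2\Lambda}\gamma.
\end{equation}

\emph{The selection.} Each $a_j-v$ is fixed before $h$ is drawn. Apply Lemma~\ref{lem:bet} to the updates of $w_j$, average over $j\in\C$, and use \eqref{eq:jensen}:
\begin{equation}\label{eq:layer2}
\sum_t\E\ip v\mu\ge\sum_t\E\Big[\frac1n\sum_{j\in\C}\ip{a_j}\mu-6\gamma\|\mu\|^2\Big]-6\gamma K\rho^2-\frac\Lambda\gamma.
\end{equation}
By \eqref{eq:sim}, $\frac1n\sum_{j\in\C}\ip{a_j}{\mu-\mu_j}\ge-\sqrt2A\|\bar\mu\|$. Moreover
\[
(1-\sqrt2A)\|\bar\mu\|\ge\frac{1-\sqrt2A}{1+A}\|\mu\|\ge\frac16\|\mu\|.
\]
Combining these two bounds with \eqref{eq:layer1} and \eqref{eq:layer2} proves the theorem.
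\end{proof}

\begin{lemma}[One update]\label{lem:bet}
Let $d$ be a fixed vector with $\|d\|\le2$, let $z$ be a random vector with finite second moment, and let $\tau=1/(4\gamma)$. Then
\[
\frac1\gamma\E\log\big(1+\gamma\ip d{\clip_\tau(z)}\big)\ge\ip d{\E z}-6\gamma\E\|z\|^2.
\]
\end{lemma}
\begin{proof}
For $|s|\le1/2$ we have $\log(1+s)\ge s-s^2$. So the left side is at least $\E\ip d{\clip_\tau(z)}-4\gamma\E\|z\|^2$. By \eqref{eq:clip}, removing the clip costs at most $2\gamma\E\|z\|^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}
\begin{proof}
\emph{One run.} Let $K=\lceil LF/\eps^2\rceil$, and suppose first that $\Lambda\le K$. Set
\[
\omega=\frac1n+\frac\Lambda K\le2,\qquad B=1+\Big\lfloor\frac{\omega\sigma^2}{\eps^2}\Big\rfloor,\qquad\eta=\frac\eps L,\qquad\gamma=\frac\omega{288\,\eps}.
\]
Then $\rho^2\le\eps^2/\omega$ and $72L\eta\gamma\le1/2$, so
$\frac L2\|x_{t+1}-x_t\|^2\le L\eta^2+36\eta\gamma\|h\|^2$.
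Given $x_t$, the vector $h$ has mean $\mu$ and second moment at most $\|\mu\|^2+\rho^2$. Smoothness gives
\[
\E f_i(x_{t+1})\le\E f_i(x_t)-\eta\E\big[\ip v\mu+36\gamma\|\mu\|^2\big]+L\eta^2+36\eta\gamma\rho^2.
\]
Sum over $t$ and apply Theorem~\ref{thm:audit}. The terms in $\|\mu\|^2$ cancel, leaving
\[
\frac1{6K}\sum_t\E\|\mu\|\le\frac F{\eta K}+L\eta+\rho\sqrt{\frac2n}+48\gamma\rho^2+\frac{3\Lambda}{\gamma K}\le\Big(1+1+\sqrt2+\frac16+864\Big)\eps.
\]
So the output $y$ has $\E\|\nabla f_i(y)\|\lesssim\eps$. The budget is at most $3KB\lesssim K+(K/n+\Lambda)\sigma^2/\eps^2\lesssim T^\star(\eps)$.

If $\Lambda>K$, run the algorithm with client $i$ alone. This is the case $N=n=1$, $A=0$ of the argument above. Its budget is $O(K+K\sigma^2/\eps^2)=O(T^\star(\eps))$.

\emph{Two runs.} As in \cite{ghadimi}, we repeat and validate. Let $y_1,y_2$ be the outputs of two successive runs from $x_0$, and let $X_k=\|\nabla f_i(y_k)\|$. The bound for the second run holds conditionally on the whole first run, because it holds against every adversary. Hence
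\begin{equation}\label{eq:two}
\E\min(X_1,X_2)^2\le\E X_1X_2\lesssim\eps^2.
\end{equation}

\emph{The comparison.} We estimate the gradient at each $y_k$ and return the point with the shorter estimate. Let $b=N-n$.
\begin{itemize}
\item If $b>n/12$, use $1+\lfloor\sigma^2/\eps^2\rfloor$ samples of client $i$, and let $Z_k$ be the norm of the estimation error. The cost is $O(T^\star(\eps))$, since $\Lambda\ge\log(13/12)$.
\item If $b\le n/12$, use Lemma~\ref{lem:trim} with $P=[N]$ and batch size $1+\lfloor(b+1)\sigma^2/(n\eps^2)\rfloor$, and let $Z_k$ be its error variable. The cost is $O(T^\star(\eps))$, since $b/n\le\min\{2\Lambda,1\}$. Recall that $\|\nabla\bar f\|$ and $\|\nabla f_i\|$ agree within a factor of $2$.
\end{itemize}
In both cases $\E Z_k^2\lesssim\eps^2$ and $\|\nabla f_i(\hat x)\|\lesssim\min(X_1,X_2)+Z_1+Z_2$. With \eqref{eq:two}, this proves the first claim.

For \eqref{eq:new}, take $\eps^2$ to be a large constant times its right side, so that the budget is at most $T$. If this makes $\eps^2>LF$, return $x_0$, which satisfies $\|\nabla f_i(x_0)\|^2\le2LF$.
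\end{proof}

The next lemma analyzes the norm-based elimination rule of \cite{gupta}.

\begin{lemma}[Trimming]\label{lem:trim}
Let $\C\subseteq P\subseteq[N]$ with $|P|\le n+b$ and $(1+A)b\le n/8$. Poll $P$ at a point $x$, and let $h$ be the mean of the $n$ shortest replies. Then $\|h-\nabla\bar f(x)\|\le\frac14\|\nabla\bar f(x)\|+Z$, where $\E Z^2\le8(b+1)\rho^2/n$.
\end{lemma}
\begin{proof}
Let $I$ be the set of retained clients, and let $\xi_j=g_j-\nabla f_j(x)$ for $j\in\C$. The sets $I\setminus\C$ and $\C\setminus I$ have the same size, at most $b$. No reply from the first is longer than any reply from the second. Thus
\[
\|h-g_\C\|\le\frac2n\sum_{j\in\C\setminus I}\|g_j\|\le\frac{2b(1+A)}n\|\nabla\bar f(x)\|+\frac{2\sqrt b}n\Big(\sum_{j\in\C}\|\xi_j\|^2\Big)^{1/2}.
\]
Let $Z$ be the last term plus $\|\xi_\C\|$. Then $\E Z^2\le8b\rho^2/n+2\rho^2/n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{pf:lower}
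The hard families of \cite{carmon,arjevani} are indexed by rotations. We need a family small enough that the outsiders can impersonate every member.

\begin{lemma}[A small hard family]\label{lem:tree}
There are absolute constants $M_0,C,c_0>0$ such that, for every integer $M\ge M_0$ and every $p>0$, there are $32^M$ functions $G_\theta$ with stochastic gradient oracles satisfying the following.
\begin{enumerate}
\item[(a)] $G_\theta$ is $C$-smooth, and $G_\theta(0)-\inf G_\theta\le CM$.
\item[(b)] The oracle uses i.i.d.\ seeds, is unbiased, and has variance at most $C/p$. It is exact if $p\ge1$.
\item[(c)] If $\theta$ is uniform and a randomized algorithm makes at most $c_0M/p$ calls, then its output satisfies $\E\|\nabla G_\theta(\hat x)\|\ge1/4$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $x_0=0$, $\lambda=8C\eps/L$ and $f_\theta(x)=8\eps\lambda\,G_\theta(x/\lambda)$. This function is $L$-smooth. Its gap is at most $F$ whenever
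\[
M\le M^*:=\lfloor LF/(64C^2\eps^2)\rfloor,
\]
and $M^*\ge M_0$ if $c$ is small. The rescaled oracle has variance at most $64C\eps^2/p$. With at most $c_0M/p$ calls, $\E\|\nabla f_\theta(\hat x)\|\ge2\eps$.

\emph{The first two terms.} Fix $\C$, give its members the oracle for $f_\theta$ with $M=M^*$, and let the outsiders send zeros. With $p=1$ the replies are exact, so $T$ calls simulate the method, and $T>c_0M^*$. This finishes the case $\sigma=0$. Otherwise take $p=64C\eps^2/\sigma^2$. Now $nT$ calls simulate the method, so $nT>c_0M^*/p\gtrsim LF\sigma^2/\eps^4$.

\emph{The third term when $N/n\ge32^{\lceil M_0\rceil}$.} Keep this $p$, and take $M=\min\{M^*,\lfloor\log_{32}(N/n)\rfloor\}$. Since $32^M(n-1)\le N-1$, we can assign to each index $\theta'$ its own group of $n-1$ clients other than $i$. That group always answers with the oracle for $f_{\theta'}$, and leftover clients send zeros. Give client $i$ the oracle for a uniform $\theta$. Its cluster consists of itself and group $\theta$. The other clients' oracles do not depend on $\theta$, so only the $T$ calls to client $i$ need to be counted. Hence
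\[
T>c_0M/p\gtrsim\frac{\sigma^2}{\eps^2}\min\Big\{\Lambda,\frac{LF}{\eps^2}\Big\}.
\]

\emph{The third term when $1<N/n<32^{\lceil M_0\rceil}$.} On $\mathbb R$, let $f^0(x)=Lx^2/2$ and $f^1(x)=f^0(x)+8\eps x$. Both have gap at most $F$, and $|\nabla f^0|+|\nabla f^1|\ge8\eps$ everywhere. Let $q=\min\{1,64\eps^2/\sigma^2\}$, and draw an $N\times T$ table of independent Bernoulli$(q)$ variables $\zeta_{jk}$. Client $j$ answers its $k$th request with $Lx+8\eps\zeta_{jk}/q$. This is a valid instance for $f^1$.

Let $E$ be the event that row $i$ is zero and at most $N-n$ rows are nonzero. If $T\le(N-n)/(4Nq)$, Markov's inequality gives
\[
\Pr(E^c)\le qT+\frac{NqT}{N-n}\le\frac12.
\]
Each fixed table in $E$ is also a valid instance for $f^0$, with a noiseless cluster chosen among the zero rows. The assumed guarantee then gives
\[
4\eps\le8\eps\Pr(E)\le\E\big[|\nabla f^0(\hat x)|\mathbf 1_E\big]+\E|\nabla f^1(\hat x)|\le2\eps,
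\]
which is false. So $T>(N-n)/(4Nq)\gtrsim\Lambda\sigma^2/\eps^2$, where we used $\Lambda\le(N-n)/n\lesssim(N-n)/N$. For $N=n$ the third term is zero.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
\emph{The functions.} Following \cite{carmon}, let $\Psi(a)=\exp(1-(2a-1)^{-2})$ for $a>1/2$ and $\Psi(a)=0$ otherwise. Let $\Phi(b)=\int_{-\infty}^b\exp((1-s^2)/2)\,ds$, and put
\[
H(a,b)=\Psi(-a)\Phi(-b)-\Psi(a)\Phi(b).
\]
The function $H$ and its first two derivatives are bounded, and they vanish when $|a|\le1/2$. Both partial derivatives are nonpositive, and $\partial_bH\le-1$ when $|a|\ge1\ge|b|$. Set $C_0=\sup|\partial_aH|+\sup|\partial_bH|$ and $R=20(C_0+1)$.

Take the complete $32$-ary tree of depth $M$, and let $\theta$ range over its leaves. Write $|u|$ for the depth of a node $u$ and $u^-$ for its parent. Every node counts as its own ancestor and descendant. The vector $x$ has one coordinate for each non-root node, and $x^{(l)}$ is the block at depth $l$. Define $y_{\rm root}=1$ and
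\[
r_l=\sqrt{1+\|x^{(l)}\|^2/R^2},\qquad y_u=\frac{x_u}{r_{|u|}},\qquad G_v(x)=\frac{\|x\|^2}{20}+\sum_{u}H(y_{u^-},y_u),
\]
where $v$ is any node and the sum runs over its non-root ancestors $u$.

For $l=|u|$, the gradient $\nabla y_u=\mathbf e_u/r_l-x_ux^{(l)}/(R^2r_l^3)$ is supported on block $l$. Its norm is at most $1$, and its $u$th entry is at least $r_l^{-3}$. Differentiating again gives $\|\nabla^2y_u\|\le6/R$. So each summand of $G_v$ has bounded value, gradient and Hessian, and involves at most two consecutive blocks. Splitting the sum into odd and even depths proves (a).

\emph{Small gradients identify the leaf.} We claim that
\begin{equation}\label{eq:large}
|y_\theta(x)|<1\quad\Longrightarrow\quad\|\nabla G_\theta(x)\|\ge1/2.
\end{equation}
Let $u$ be the shallowest ancestor of $\theta$ with $|y_u|<1$, and let $l=|u|$. Block $l$ of the gradient equals $x^{(l)}/10-\alpha\nabla y_u$ for some $\alpha\in[1,C_0]$. If $\|x^{(l)}\|\ge R/2$, its norm is at least $R/20-C_0=1$. Otherwise $r_l\le\sqrt{5/4}$, and its $u$th entry is at most $\sqrt{5/4}/10-(4/5)^{3/2}<-1/2$. This proves \eqref{eq:large}.

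\emph{The oracle.} Fix $x$. Call a non-root node $u$ \emph{active} if $|y_{u^-}|>1/2$. The summand of an inactive node has zero gradient. Since $\sum_{|u|=l}y_u^2\le R^2$, each depth has at most $C_1:=128R^2$ active nodes.

Let $2^{\val(l)}$ be the largest power of two dividing $l$. Call a node of depth $l\ge1$ \emph{marked} if it has an active descendant of depth less than $l+2^{\val(l)}$. The root is always marked. Marking depends on $x$ but not on $\theta$, and depth $l$ has at most $C_12^{\val(l)}$ marked nodes. For $s\ge0$, let $\theta_s$ be the deepest marked ancestor of $\theta$ whose depth is a multiple of $2^s$. It is the root once $2^s>M$.

If $u$ is an active ancestor of $\theta$, then its ancestor at depth $2^s\lfloor|u|/2^s\rfloor$ is marked. Hence $|u|<|\theta_s|+2^s$. So fewer than $2^s$ active summands separate $G_\theta$ from $G_{\theta_s}$, and the block structure gives
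\begin{equation}\label{eq:levels}
\nabla G_{\theta_0}(x)=\nabla G_\theta(x),\qquad\|\nabla G_\theta(x)-\nabla G_{\theta_s}(x)\|\lesssim2^{s/2}.
\end{equation}
Let $p_s=\min\{1,4^sp\}$. The oracle draws $U$ uniformly from $(0,1)$ and returns
\[
\frac x{10}+\sum_{s\ge0}\frac{\mathbf 1[U\le p_s]}{p_s}\big(\nabla G_{\theta_s}(x)-\nabla G_{\theta_{s+1}}(x)\big).
\]
Its mean telescopes to $\nabla G_\theta(x)$, and it is exact if $p\ge1$. We have $(1-p_s)/p_s\le4^{-s}/p$. By \eqref{eq:levels} and Minkowski's inequality, its root mean squared error is $\lesssim\sum_s2^{s/2}2^{-s}p^{-1/2}\lesssim p^{-1/2}$. This proves (b).

Let $s(U)$ be the least $s$ with $U\le p_s$. For $s\ge s(U)$, the node $\theta_s$ is the deepest marked ancestor of $\theta_{s(U)}$ whose depth is a multiple of $2^s$. So the reply is determined by $x$, $U$ and the single node $\theta_{s(U)}$, which we call the \emph{revealed} node.

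\emph{Counting runs.} Suppose the algorithm makes $Q$ calls. Fix its internal randomness and the seeds $U_1,\dots,U_Q$. A call is a \emph{record} if its revealed node is deeper than the root and than all nodes revealed earlier. At any other call $t$, the revealed node is an ancestor of the latest record node (or is the root, if there has been no record). It is then the deepest marked such ancestor with depth a multiple of $2^{s(U_t)}$, so it can be computed without knowing $\theta$. Thus the list of record times and record nodes determines the whole run.

Consider lists with record times $t_1<\dots<t_J$ and depths $l_1<\dots<l_J$. Such a list can occur only if $s(U_{t_k})\le\val(l_k)$ for all $k$. Over the seeds, this event has probability at most $\prod_k4^{\val(l_k)}p$. The first $k-1$ records determine the query at time $t_k$, and the $k$th record node is marked at that query. It therefore has at most $C_12^{\val(l_k)}$ possible values. So the expected number of distinct outputs, as $\theta$ ranges over all leaves, is at most
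\[
\sum_{I\subseteq[M]}\binom Q{|I|}\prod_{l\in I}C_1p\,8^{\val(l)}\le e^{C_1pQ}\prod_{l=1}^M\big(1+8^{\val(l)}\big)\le e^{C_1pQ}\,16^M.
\]
The first step uses $\binom QJ(C_1p)^J\le e^{C_1pQ}$, and the second uses $\sum_{l\le M}\val(l)\le M$.

Each output has $|y_\theta|\ge1$ for at most $R^2$ leaves. With $c_0=1/(4C_1)$ and $Q\le c_0M/p$, it follows that
\[
\Pr\big(|y_\theta(\hat x)|\ge1\big)\le R^2e^{M/4}2^{-M}\le1/2
\]
once $M_0$ is large enough. Together with \eqref{eq:large}, this proves (c).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fast}}\label{pf:fast}
\paragraph{Notation.}
Within a round, condition on the history up to the choice of $c$. Let $\nu$ be the conditional mean of $y$, and let $\nu_j$ be that of $z_j$ for $j\in\C$. Put
\[
e=\bar z-\nu,\qquad r_j=\ip{z_j-\bar z}{y-\bar z},\qquad\chi=\frac{\rho^2+\|c-\mu\|^2}{4\tau},\qquad V=\frac1n\sum_{j\in\C}\|\nu_j-\nu\|^2.
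\]

\begin{proof}
\emph{Clipping.} By \eqref{eq:clip}, $\|c+\nu-\mu\|\le\chi$. The same bound holds when $h$ is replaced by $g_j-\mu_j+\mu$. Since clipping is $1$-Lipschitz, $\|\nu_j-\nu\|\le\|\mu_j-\mu\|+2\chi$. For $A\le1/4$, \eqref{eq:sim} then gives
\[
V\le\big(\sqrt{2/9}\,\|\mu\|+2\chi\big)^2\le\tfrac14\|\mu\|^2+36\chi^2.
\]
The vectors $z_j$, $j\in\C$, are conditionally independent. Each has variance at most $\rho^2$, again because clipping is $1$-Lipschitz. So, conditionally,
\[
\E\|z_\C-\nu\|^2\le V+\rho^2/n,\qquad\frac1n\sum_{j\in\C}\E\|z_j-\nu\|^2\le V+\rho^2.
\]
The variance $\varsigma^2$ of $y$ is at most $\min\{\rho^2,\tau^2\}$.

\emph{The weights.} Let $\E'$ condition also on all of $z_1,\dots,z_N$. Since $h$ is drawn after them,
\begin{align*}
\frac1n\sum_{j\in\C}\E'r_j&=\|e\|^2-\ip{z_\C-\nu}e\ge\tfrac12\|e\|^2-\tfrac12\|z_\C-\nu\|^2,\\
\E'r_j^2&\le\|z_j-\bar z\|^2(\|e\|^2+\varsigma^2)\le6\tau^2\|e\|^2+2\varsigma^2\|z_j-\nu\|^2.
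\end{align*}
The last step bounds $\|z_j-\bar z\|^2$ by $4\tau^2$ in the first product and by $2\|z_j-\nu\|^2+2\|e\|^2$ in the second.

We have $\sum_jw_jr_j=0$ and $|\gamma r_j|\le1/12$, so $w$ remains a positive probability vector. By \eqref{eq:jensen} and $\log(1+s)\ge s-s^2$,
\[
\sum_t\frac1n\sum_{j\in\C}(r_j-\gamma r_j^2)\le\frac\Lambda\gamma.
\]
Take expectations and insert the bounds above:
\[
\frac38\sum_t\E\|e\|^2\le\frac{13}{24}\sum_t\E V+K\Big(\frac{\rho^2}{2n}+\frac{\rho^4}{24\tau^2}\Big)+48\tau^2\Lambda.
\]
Lemma~\ref{lem:center} gives $\E\chi^2\lesssim\rho^4/\tau^2$. Since $\|c+\bar z-\mu\|^2\le2\|e\|^2+2\chi^2$,
\[
\sum_t\E\|c+\bar z-\mu\|^2\le\frac{13}{18}\sum_t\E\|\mu\|^2+O\Big(\frac{K\rho^2}n+\frac{K\rho^4}{\tau^2}+\tau^2\Lambda\Big).
\]

\emph{Descent.} Smoothness gives $f_i(x_{t+1})\le f_i(x_t)-\frac1{2L}(\|\mu\|^2-\|c+\bar z-\mu\|^2)$. Summing over $t$,
\[
\frac1K\sum_t\E\|\mu\|^2\lesssim\frac{LF}K+\frac{\rho^2}n+\frac{\rho^4}{\tau^2}+\frac{\tau^2\Lambda}K.
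\]
For $\eps^2\le LF$, take $K=\lceil LF/\eps^2\rceil$, $\omega=1/n+\sqrt{\Lambda/K}$, $B=1+\lfloor\omega\sigma^2/\eps^2\rfloor$ and $\tau=\eps/\omega$. Each term on the right is then at most $\eps^2$. The budget is at most
\[
5KB\lesssim\frac{LF}{\eps^2}+\frac{LF\sigma^2}{n\eps^4}+\frac{\sigma^2\sqrt{LF\Lambda}}{\eps^3}.
\]
Choose $\eps^2$ to be a large constant times the claimed bound. If it exceeds $LF$, return $x_0$.
\end{proof}

The last ingredient is a form of the median trick; see \cite{hsu}.

\begin{lemma}[The center]\label{lem:center}
$\E\|c-\mu\|^4\le243\rho^4$.
\end{lemma}
\begin{proof}
Let $d_1,d_2,d_3$ be the distances of the three replies from $\mu$, and let $d$ be their median. Two replies lie within $d$ of $\mu$, so the closest pair is at most $2d$ apart. That pair contains one of these two replies, so $\|c-\mu\|\le3d$. Finally $d^4\le\sum_{k<l}d_k^2d_l^2$, which has expectation at most $3\rho^4$ by conditional independence.
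\end{proof}

\subsection{Proof of Theorem~\ref{thm:allA}}\label{pf:allA}
\paragraph{Notation.}
The symbol $O_*(\cdot)$ hides factors that depend on $N,A,D,\Delta,L,\bar F,\sigma$ but not on $\eps$. Let $\kappa=24(1+A^2)$, assume $\eps^2\le L\bar F/(\kappa N)$, and put
\[
q=\frac\eps{\sqrt{L\bar F}},\qquad r=\frac\Delta{8(1+A+D)}.
\]

\begin{proof}
\emph{Removing the other clusters.} For each $n$-subset $S$, run $J$ steps of SGD from $x_0$ on the averaged replies of $S$, and let $y_S$ be a uniformly random iterate. For a step size $\eta\le1/L$, the standard bound \cite{ghadimi} is
\[
\E\|\nabla\bar f(y_\C)\|^2\le\frac{2\bar F}{\eta J}+L\eta\sigma^2.
\]
By Markov's inequality, $J=O_*(q^{-2})$ steps ensure that $\|\nabla\bar f(y_\C)\|\le r/(2+2A)$ with probability at least $1-q$. Next, poll all clients at every $y_S$. By Chebyshev's inequality and a union bound, a batch size $O_*(1/q)$ puts all honest replies within $r/2$ of their means with probability at least $1-q$. This phase has budget $O_*(\eps^{-2})$.

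Accept any $y_S$ at which at least $n$ clients, including $i$, give replies of norm at most $r$. Let $P$ be the set of clients whose replies there have norm at most $\Delta/2$. Suppose both events above hold. Then $y_\C$ is acceptable, and at any acceptable point the following are true.
\begin{itemize}
\item We have $\|\nabla f_i\|\le3r/2$. For honest $j\notin\C$, Assumption 4 gives $\|\nabla f_j\|\ge\Delta-(1+D)\|\nabla f_i\|$. So the reply of $j$ has norm at least $\Delta-2(1+D)r\ge3\Delta/4$, and $j\notin P$.
\item Hence at least $n-b$ members of $\C$ have gradient norm at most $3r/2$. It follows that $\|\nabla\bar f\|\le3r/2+\frac bn(1+A)\|\nabla\bar f\|$, and so $\|\nabla\bar f\|\le2r$.
\item Every reply from $\C$ therefore has norm at most $2(1+A)r+r/2<\Delta/2$.
\end{itemize}
Thus, with probability at least $1-2q$, we have $\C\subseteq P$ and $|P|\le n+b$.

\emph{Optimizing.} Run the method of Lemma~\ref{lem:pool} on $P$ with fresh samples, and call its output $y$. If no point was accepted or $|P|<n$, set $y=x_0$. Since $\|\nabla f_i(x_0)\|\le(1+A)\sqrt{2L\bar F}$,
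\[
\E\min\{\|\nabla f_i(y)\|,\|\nabla f_i(x_0)\|\}\lesssim(1+A)\big(\eps+q\sqrt{L\bar F}\big)\lesssim(1+A)\eps.
\]
Perform both phases twice, obtaining $y_1$ and $y_2$. Estimate $\nabla f_i$ at $x_0,y_1,y_2$ from $1+\lfloor\sigma^2/\eps^2\rfloor$ samples of client $i$ each, and return the point with the shortest estimate. The argument of \eqref{eq:two} gives $\E\|\nabla f_i(\hat x)\|^2\lesssim(1+A)^2\eps^2$. The total budget is
\[
O\Big(\frac{L\bar F\sigma^2}{n\eps^4}\Big)+O_*(\eps^{-2}).
\]
Solving for $\eps$ proves the theorem for all $T$ above a threshold of size $O_*(1)$. Below that threshold, return $x_0$ and enlarge $\Gamma$.
\end{proof}

\begin{lemma}[A pool with few attackers]\label{lem:pool}
Suppose we are given a set $P$ with $\C\subseteq P$, $|P|\le n+b$ and $(1+A)b\le n/8$. For $\eps^2\le L\bar F/(\kappa N)$, there is a method whose output satisfies $\E\|\nabla\bar f(y)\|\lesssim\eps$, with budget
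\[
O\Big(\frac{L\bar F}{\eps^2}+\frac{L\bar F\sigma^2}{n\eps^4}+\frac{\kappa N\sigma^2}{\eps^2}\Big).
\]
\end{lemma}
\begin{proof}
Modify Algorithm~\ref{alg:main} as follows. The committees are the $n$-subsets of $P$. After the proposals, compute all $a_j$ for $j\in P$, and $v=\sum_SW(S)u_S$, from the same $W$. Then poll $P$ again, and multiply each $W(S)$ by
\[
\frac1n\sum_{j\in S}\big(1+\gamma\ip{u_S-a_j}{\clip_\tau(g'_j)}\big).
\]
Step to $x_{t+1}=x_t-\eta(v+\kappa\gamma h)$, where $h$ is the mean of the $n$ shortest proposal replies.

As before, $W$ remains a positive probability vector, so $\log W(\C)$ grows by at most $\log\binom{|P|}n\le N$. Concavity of the logarithm, Lemma~\ref{lem:bet}, \eqref{eq:sim} and \eqref{eq:proposal} give
\[
\sum_t\E\,\frac1n\sum_{j\in\C}\ip{a_j}{\mu_j}\ge\sum_t\E\Big[\|\bar\mu\|-\frac{\kappa\gamma}4\|\bar\mu\|^2\Big]-K\Big(\frac\rho{\sqrt n}+6\gamma\rho^2\Big)-\frac N\gamma.
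\]
Let $\pi_j=\sum_{S\not\ni j}W(S)$, evaluated before the update. Then $\|a_j-v\|\le2\pi_j$ and $\sum_{j\in P}\pi_j=|P|-n\le b$. Hence
\[
\frac1n\sum_{j\in\C}\ip{a_j}{\mu_j}\le\ip v{\bar\mu}+\frac{2b(1+A)}n\|\bar\mu\|\le\ip v{\bar\mu}+\frac14\|\bar\mu\|.
\]
By Lemma~\ref{lem:trim},
\[
\ip h{\bar\mu}-\tfrac12\|h\|^2=\tfrac12\|\bar\mu\|^2-\tfrac12\|h-\bar\mu\|^2\ge\tfrac14\|\bar\mu\|^2-Z^2,\qquad\E Z^2\le9\rho^2.
\]
If $L\eta\kappa\gamma\le1/2$, smoothness therefore gives
\[
\bar f(x_{t+1})\le\bar f(x_t)-\eta\ip v{\bar\mu}+L\eta^2-\eta\kappa\gamma\big(\tfrac14\|\bar\mu\|^2-Z^2\big).
\]
Sum over $t$ and combine these bounds. The terms in $\|\bar\mu\|^2$ cancel, leaving
\[
\frac3{4K}\sum_t\E\|\bar\mu\|\le\frac{\bar F}{\eta K}+L\eta+\frac\rho{\sqrt n}+10\kappa\gamma\rho^2+\frac N{\gamma K}.
\]
Take $K=\lceil L\bar F/\eps^2\rceil$, $\omega=1/n+\kappa N/K\le2$, $B=1+\lfloor\omega\sigma^2/\eps^2\rfloor$, $\eta=\eps/L$ and $\gamma=\omega/(4\kappa\eps)$. Then $L\eta\kappa\gamma\le1/2$, every term on the right is $O(\eps)$, and the budget $2KB$ is as claimed.
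\end{proof}

\end{document}
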